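# Maximum Entropy Scoring Rules: A Short Proof of Strict Propriety

Claude

*Autonomous unpublished manuscript*

We give a short, self-contained proof of the theorem of Abernethy, Kutty, Lahaie and Sami that the log density of the maximum entropy distribution is a strictly proper scoring rule for the expectations of finitely many statistics. We assume only what the rule presupposes: the maximum entropy is finite and attained at the reports being compared. The outcome space is arbitrary, reports may lie on the boundary, and the agent's belief may be any density with the given expectations. The proof caps exponential densities at a ceiling built from the belief. Moments can then be matched by calculus, and the inequality $\log u\le u-1$ shows that the ceiling is never reached. No theory of exponential families or convex duality is used.

Categories and Subject Descriptors: J.4 [**Social and Behavioral Sciences**]: Economics

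General Terms: Theory

Additional Key Words and Phrases: Proper Scoring Rules, Maximum Entropy, Moment Constraints

## 1. INTRODUCTION

Our goal is to simplify the proof of the main result of *Maximum Entropy Prediction Markets* [Abernethy et al. 2014a, Theorem 4.1]. An agent reports the expected value of a statistic and is paid the log likelihood of the outcome under the maximum entropy density for that report. Assuming these densities exist and have finite entropy, the theorem says that the truthful report is uniquely optimal.

Once the log density is known to be affine in the statistic, the theorem follows from Gibbs' inequality by a familiar argument [Grünwald and Dawid 2004, Section 2.1; Abernethy et al. 2014b, Section 2.1]. The work lies in proving that the log density is affine, and in dealing with the outcomes where the density vanishes. The existing proofs take the first point from the theory of exponential families and leave the second aside. We settle both in one lemma, using dominated convergence, compactness in Euclidean space, and $\log u\le u-1$. Section 3.3 compares the argument with earlier ones and records what it borrows.

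## 2. NOTATION AND DEFINITIONS

Fix an outcome space $\mathcal X$, a base measure $\nu$ and a measurable statistic $\phi:\mathcal X\to\mathbf R^d$. Relations between functions are understood $\nu$-almost everywhere. We set $\log 0=-\infty$ and $0\log 0=0$.

A *belief* is a probability density $p$ with $\mathbf E_p\|\phi\|<\infty$, and its *mean* is $\mathbf E_p[\phi]$. We write $p\ll r$ if $p$ vanishes wherever $r$ does. Put $\Phi=(1,\phi)$, and call a function *affine* if it has the form $\langle\theta,\Phi\rangle$. Beliefs with the same mean give the same finite expectation to every affine function.

The entropy $H(p)=-\int p\log p\,d\nu$ is an extended real number whenever the integral is defined. A belief is a *maximum entropy density* if its entropy is finite and no belief with the same mean has larger entropy. A vector $\mu$ is a *report* if it is the mean of such a density, and we fix one, denoted $p(\cdot\,;\mu)$. The source paper takes every feasible mean to be a report, an assumption made explicit in [Abernethy et al. 2014b, footnote 2]. We allow this but do not require it.

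*Definition 2.1.* A scoring rule $S$ with values in $\mathbf R\cup\{-\infty\}$ is *strictly proper* if, for all reports $\hat\mu\ne\mu$ and every belief $p$ with mean $\mu$,

$$\mathbf E_p[S(\mu,x)-S(\hat\mu,x)]>0 .$$

This is the usual comparison of expected scores whenever the truthful one is finite. Writing it as a difference lets a payment that depends only on $x$ cancel even if it is not integrable.

We use $\log u\le u-1$ in the form of Gibbs' inequality: for $s,t\ge0$,

$$s\log t\;\le\; s\log s+t-s,\qquad\text{with equality only if } s=t. \tag{1}$$

## 3. MAXIMUM ENTROPY SCORING RULES

### 3.1. Capped Exponentials

In the following lemma, the common mean of $p$ and $p'$ need not be the mean of $r$.

LEMMA 3.1. *Let $r$ be a maximum entropy density, and let $p,p'$ be beliefs with the same mean. If $p'\ll r$, then there is an affine function $\ell$ such that $r=e^{\ell}$ on the set $T=\{r+p>0\}$.*

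PROOF. We work on $T$, outside of which $r$, $p$ and $p'$ vanish. After deleting redundant coordinates, we may assume that the coordinates of $\Phi$ are linearly independent on $T$. Define the cap

$$c=2r+p .$$

Then $0\le r<c$, and $c\|\Phi\|$ is integrable.

*Step 1: some capped exponential has the same moments as $r$.* Let

$$C(\theta)=\int_T\int_0^{\langle\theta,\Phi\rangle}\big(\min\{c,e^u\}-r\big)\,du\,d\nu .$$

The integrand is continuous in $u$ and at most $c$ in absolute value. By dominated convergence, $C$ is finite and differentiable everywhere, with

$$\nabla C(\theta)=\int_T\big(\min\{c,e^{\langle\theta,\Phi\rangle}\}-r\big)\,\Phi\,d\nu. \tag{2}$$

We claim that $C(\theta)\to\infty$ as $\|\theta\|\to\infty$. If not, $C(t_n\eta_n)$ is bounded above for some $t_n\to\infty$ and unit vectors $\eta_n\to\eta$. Put $g=\langle\eta,\Phi\rangle$. Substituting $u=t_nv$ and using dominated convergence again,

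$$\frac{C(t_n\eta_n)}{t_n}=\int_T\int_0^{\langle\eta_n,\Phi\rangle}\big(\min\{c,e^{t_nv}\}-r\big)\,dv\,d\nu\;\longrightarrow\;\mathbf E_r|g|+\mathbf E_p[g^+],$$

because the integrand tends to $r+p$ for $v>0$ and to $-r$ for $v<0$. The limit is at most $0$, so $g=0$ where $r>0$, and $g\le0$ where $p>0$. Since $p'\ll r$, we have $\mathbf E_p[g]=\mathbf E_{p'}[g]=0$. Thus $g=0$ on all of $T$, contradicting linear independence.

Hence $C$ has a minimizer $\theta$, at which (2) vanishes. Put $\ell=\langle\theta,\Phi\rangle$ and $f=\min\{c,e^\ell\}$. Then $f$, extended by zero outside $T$, is a belief with the same mean as $r$.

*Step 2: the cap is never reached.* At each point of $T$, either $\log f=\ell$, or else $\log f<\ell$ and $f=c>r$. In both cases $(f-r)\log f\le(f-r)\ell$. Adding (1) with $s=r$ and $t=f$ gives

$$f\log f\;\le\; r\log r+(f-r)(\ell+1),$$

with strict inequality wherever $f\ne r$. The right side is integrable, and its last term integrates to $0$ by Step 1. So $H(f)>H(r)$ unless $f=r$, and the optimality of $r$ forces $f=r$. Finally, $\min\{c,e^\ell\}=r<c$ implies $e^\ell=r$. □

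### 3.2. Scoring Rule

THEOREM 3.2 [Abernethy et al. 2014a, Theorem 4.1]. *Let $b>0$ and $a_x\in\mathbf R$. On the set of means $\mu$ for which the maximum entropy is finite and attained, the scoring rule*

$$S(\mu,x)=a_x+b\log p(x;\mu)$$

*is strictly proper.*

PROOF. For any maximum entropy density $r$ and any beliefs $p,p'$ with the same mean, we have

$$\mathbf E_p[\log r]=\mathbf E_{p'}[\log r]\in[-\infty,\infty). \tag{3}$$

Indeed, Lemma 3.1 with both beliefs equal to $r$ shows that $\log r$ is bounded above by an affine function, so both expectations exist in $[-\infty,\infty)$. If both beliefs put mass on $\{r=0\}$, both sides are $-\infty$. Otherwise, say $p'\ll r$. The lemma then gives an affine $\ell$ that equals $\log r$ wherever $p$ or $p'$ is positive, and (3) follows.

Now let $p$ have mean $\mu$, and let $q=p(\cdot\,;\mu)$ and $r=p(\cdot\,;\hat\mu)$ with $\hat\mu\ne\mu$. Then

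$$\mathbf E_p[\log r]\;=\;\mathbf E_q[\log r]\;<\;\mathbf E_q[\log q]\;=\;\mathbf E_p[\log q]. \tag{4}$$

The equalities are instances of (3). The inequality is the integral of (1) with $s=q$ and $t=r$. It is strict because $H(q)$ is finite and $q\ne r$, their means being different. Since $a_x$ cancels and $b>0$, the theorem follows. □

*Remark.* By (4), the expected cost of misreporting is exactly $b\,K(q\|r)\in(0,\infty]$, where $K$ is the KL-divergence. This holds for every belief with mean $\mu$, including those whose entropy is $-\infty$ or undefined.

Two examples illustrate cases that the parametrization of regular exponential families does not reach.

*Multinomial Distribution.* Let $\mathcal X$ be finite, let $\nu$ be counting measure, and let $\phi$ be the vector of outcome indicators. A report is a probability vector $\pi$, and $p(x;\pi)=\pi_x$. If some $\pi_x=0$, no natural parameter represents this density. The proof above needs no change, since the lemma asserts the exponential form only on $T$. □

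*Pareto Base Measure.* Let $\nu(dx)=2x^{-3}dx$ on $[1,\infty)$ and $\phi(x)=x$. The log-partition function is finite only for $\theta\le0$. The maximum entropy density for $\mu=2$ is the constant $1$, whose parameter $\theta=0$ is an endpoint of this domain. The capped function $C$ is nonetheless differentiable everywhere, so the endpoint needs no special treatment. □

### 3.3. Duality and Earlier Proofs

The proof in [Abernethy et al. 2014a] starts from the exponential form, which is derived there formally with Lagrange multipliers. It then uses the gradient formula and convexity of the log-partition function. As written, it treats beliefs inside the family and obtains a weak inequality. The later version [Abernethy et al. 2014b, Theorem 2.2] obtains strictness for general beliefs, and adds a converse that we do not consider. It quotes the Legendre duality of regular minimal families from Wainwright and Jordan [2008], and so covers interior means of such families. Lemma 3.1 replaces all of this input, and needs no regularity, minimality or interiority.

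Three other routes to the exponential form are close to ours.

— Csiszár [1975, Theorem 3.1] uses a perturbation argument to show that an information projection is exponential outside a set that is null for all feasible distributions of finite divergence. If all the optimal densities are known to be positive, this route is also short. In general, Theorem 3.2 needs two more facts: beliefs of entropy $-\infty$ also avoid that set, and, in the notation of (4), $p\ll r$ implies $q\ll r$. In our proof, the term $p$ in the cap supplies both.

— Csiszár and Matúš [2012, Sections 5–7] treat boundary means for a much wider class of functionals. They develop conic cores and restrict the dual problem to the outcomes associated with a face of a cone. Our restriction to $T$ plays the same role, but $T$ is read directly from $r$ and $p$ and requires no geometry.

— Dymetman [2026] derives the main identities of exponential families from the nonnegativity of KL-divergence, given a moment-matching parameter. He proves that this parameter exists for interior means on discrete spaces when the partition function is finite everywhere.

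Both steps of our lemma adapt standard arguments. Step 1 follows the method of matching moments by minimizing a coercive dual function, as in [Dymetman 2026, Section 4.3]. Formally, $C$ is the dual objective of the entropy program with the added constraint $f\le c$; duals of entropy-like programs are studied by Borwein and Lewis [1991]. Step 2 adapts the textbook verification that a moment-matching exponential density maximizes entropy [Cover and Thomas 2006, Theorem 12.1.1]. The chain (4) is the equalizer argument found in Grünwald and Dawid [2004], whose game-theoretic approach goes back to Topsøe [1979].

What we have not seen elsewhere is the use of the cap $2r+p$ to make these arguments a complete proof. The cap is integrable against $\Phi$, which justifies every limit in Step 1. It exceeds $r$, so it disappears in Step 2. It is positive wherever the belief is, which settles the question of support.

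## 4. CONCLUSIONS

Wherever the maximum entropy is finite and attained, strict propriety of the maximum entropy scoring rule follows from one finite-dimensional minimization and Gibbs' inequality. The same argument covers interior and boundary reports, regular and non-regular families, and beliefs of any entropy.
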